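# SPARE: The Statistical Price of Asynchronously Refreshed Encoders in Collaborative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative sensing systems keep learning after deployment, and receivers that miss updates keep running old encoders. The server must then fuse embeddings from different model versions. We determine what this costs under squared loss.

Suppose the model has $m$ outputs, each receiver sends $d\ge m$ numbers, and the sample sizes behind the versions in use differ by a factor of at most $\Lambda$. Let $\kappa$ be the variance inflation factor across receivers. Any mean-pooled learner with risk $O(1/t)$ after $t$ examples can be released so that every mixture of versions is within a factor $O(P)$ of the risk bound of the oldest one, where

$$P=\min\Big\{1+\kappa\big(1-\Lambda^{-1/2}\big)^2,\ \Lambda^{m/(d-m)}\Big\}.$$

We prove that a factor $\Omega(P/\log^2(2P))$ is asymptotically unavoidable in a high-dimensional Gaussian regression with two receivers, even if the head knows the versions and the true distribution. This holds whenever the head is affine or the encoders are linear. It extends to smooth nonlinear systems, losing a factor $q$ for polynomials of degree $q$.

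Finally, consider one output, a learner with bounded encoders, and unrestricted $\kappa$. With an affine head or linear encoders, the best uniform rate at width one is $(\log t\cdot\log\log t\cdots)^{-2}$. Width two restores the rate $1/t$.

## 1 Introduction

In collaborative sensing, several receivers encode their views of a scene and a server fuses the embeddings. Receivers disconnect often, so their encoders are not refreshed together. Chen et al. [1] identify the resulting representation drift as a main obstacle to WiFi sensing at the edge. Their system, CREWS, keeps a fixed-width mean-pooled embedding, aligns the encoders periodically, and retrains the head on stale features.

How much of the damage can such mechanisms remove? An encoder has to change in order to learn. It also has to remain usable with old encoders on other receivers, which cannot anticipate the change. Convergence bounds for asynchronous training do not measure this conflict, because they evaluate one consistent set of parameters.

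We study the mixed model directly. Our benchmark is the accuracy available to the oldest version in use, so the cost we measure comes on top of the cost of being out of date. The main contributions are as follows.

- **A release policy.** SPARE wraps any mean-pooled learner with squared risk $O(1/t)$. It keeps every admissible mixture of versions within a factor $31P$ of the benchmark, without telling the head which receiver runs which version (Theorem 1).

- **A nearly matching lower bound.** Our main result is that no policy improves on this by more than a factor $O(\log^2(2P))$ in a high-dimensional Gaussian model (Theorem 2). The bound covers arbitrary encoders with an affine head, and linear encoders with an arbitrary head. With a smoothness factor it covers systems in which both are nonlinear. The head may know the true distribution, so no retraining of the head evades it.

- **An exact constant.** For one output, high dimension and sufficiently large $\kappa$, the factor $\Lambda^{1/(d-1)}$ is exactly optimal for guarantees that hold for all mixtures simultaneously. Here the head is affine or the encoders are linear (Theorem 3).

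- **The rate without spare width.** For the same two kinds of system, with $d=m=1$, a bounded base learner and unrestricted $\kappa$, the optimal uniform rate is the inverse square of the product of all iterated logarithms (Theorem 4).

## 2 Related Work

### 2.1 Distributed Learning under Staleness

Analyses of asynchronous vertical learning [2] and delayed stochastic gradients [3] bound the effect of stale information on the optimization path. For quadratic objectives, a fixed delay leaves the leading statistical term unchanged [3]. The convergence theorem of CREWS [1] likewise concerns gradients at the current parameters. Pipeline training avoids inconsistency by buffering two copies of the weights [4]. Averaging iterates [5] is standard, as is slowing an encoder to keep cached features usable [6]. We instead bound the risk of a model whose components have different versions at prediction time.

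### 2.2 Compatibility across Model Versions

Backward-compatible training constrains a new encoder to work with old embeddings [7]. BT² [8] identifies a conflict between compatibility and improvement in a single upgrade, and adds dimensions to relieve it. Other work uses stationary representations [9] or transfers a classifier between two given encoders [10].

Related trade-offs appear in computer systems. In SWAN [11], a spare capacity fraction $s$ permits a congestion-free network update in $\lceil1/s\rceil-1$ steps. Our exponent $m/(d-m)$ comes from the same arithmetic. Multi-version coding [12] bounds the storage cost of asynchronous updates. Iterated logarithms like those of Theorem 4 are familiar from unbounded search [13].

Our release rules adapt these known ideas. To our knowledge, the statistical lower bounds and the optimal rates they establish are new.

## 3 Motivation and Problem Formulation

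### 3.1 Primer on Cross-Receiver Cancellation

Versions matter most when receivers cancel one another's interference. Let $\xi,\nu$ be independent $\mathcal N(0,I_D)$ vectors and let $\kappa\ge2$. In the *interference model*, the two observations and the label are

$$x_1=\xi+\sqrt{\kappa-1}\,\nu,\qquad x_2=\sqrt{\kappa-1}\,\nu,\qquad y=W^\top\xi+\mathcal N(0,I_m),\tag{1}$$

with $W\in\mathbb R^{D\times m}$ unknown. The predictor $A^\top x_1-B^\top x_2$ has excess squared error

$$\mathrm{Err}(A,B)=\|A-W\|_F^2+(\kappa-1)\|A-B\|_F^2.\tag{2}$$

Synchronized receivers use the same estimate of $W$, and the second term vanishes. When they use different estimates, the discrepancy is amplified by $\kappa-1$.

### 3.2 Collaborative Inference under Version Skew

In general there are $K$ receivers and a stream of i.i.d. examples $(x_1,\dots,x_K,y)$ with $y\in\mathbb R^m$. For each real $t\ge1$, a *release policy* of width $d$ produces encoders $F_k^t$ with values in $\mathbb R^d$. It may use the first $\lfloor t\rfloor$ complete examples and private randomness. We restrict the transmitted width, but not local computation.

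Fix a *skew* $\Lambda>1$. When the newest release is $\Lambda t$, receiver $k$ may be running any version $\tau_k\in[t,\Lambda t]$. All receivers observe the current input, and a head $h_{t,\tau}$ combines their embeddings.

### 3.3 Problem Definition

Let $f^*(x)=\mathbb E[y\mid x]$ and $\|g\|^2=\frac1m\mathbb E_x|g(x)|^2$. The *mixed risk* is

$$R(t)=\sup_{\tau\in[t,\Lambda t]^K}\mathbb E\,\big\|h_{t,\tau}\big(F_1^{\tau_1},\dots,F_K^{\tau_K}\big)-f^*\big\|^2.\tag{3}$$

We call the squared norm inside the expectation the *realized risk*. All receivers may be at version $t$, so the benchmark is the synchronous risk after $t$ examples. We seek the smallest factor by which $R(t)$ must exceed it. Logarithms are natural, and $c,c_1$ denote positive absolute constants.

## 4 Design of the Skew-Resilient Release Policy

SPARE starts from a base learner. After $t$ examples, this learner outputs maps $\hat f_k^t$ into $\mathbb R^m$ and predicts with $\hat f^t=\frac1K\sum_k\hat f_k^t(x_k)$. Define

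$$P=\min\Big\{\underbrace{1+\kappa(1-\Lambda^{-1/2})^2}_{\text{price of drifting}},\ \underbrace{\Lambda^{m/(d-m)}}_{\text{price of freezing}}\Big\},\tag{4}$$

where the second term is infinite if $d=m$. SPARE uses whichever of the following rules corresponds to the smaller term.

### 4.1 Averaging in Logarithmic Time

The first rule uses $m$ coordinates and limits how fast they move:

$$F_k^t=\int_{t/e}^{t}\hat f_k^s\,\frac{ds}{s}.\tag{5}$$

The head returns the mean of the embeddings.

### 4.2 Rotation through Spare Coordinates

The second rule freezes outputs and replaces them one at a time. Put $\beta=\Lambda^{1/(d-m)}$ and $J(t)=\lfloor\log_\beta t\rfloor$.

**Algorithm 1 (Rotation).**

1. At receiver $k$, define *item* $j$ as output number $j\bmod m$ of $\hat f_k^{\beta^j}$. Items with $j<0$ are zero.
2. Version $t$ carries items $J(t)-d+1,\dots,J(t)$, with item $j$ in coordinate $j\bmod d$.
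3. When the versions lie in $[t,\Lambda t]$, the server averages the embeddings and reads items $J(t)-m+1,\dots,J(t)$.

**Lemma 1 (Common Items).** *Every version in $[t,\Lambda t]$ carries the $m$ items read by the server, in the same coordinates. These items cover all outputs, and each comes from a checkpoint later than $t/\Lambda^{m/(d-m)}$.*

Each output therefore equals that of a synchronized checkpoint. This remains true if the mean is taken over any available subset of receivers.

### 4.3 Risk Analysis

**Assumption 1.**

*(i) Base Rate.* For $t\ge t_{\min}\ge1$, each coordinate of $\hat f^t-f^*$ has expected squared $L^2$ norm at most $M/t$.

*(ii) Variance Inflation.* The maps $\hat f_k^t$ lie in linear spaces $\mathcal G_k$ such that, for all $g_k\in\mathcal G_k$ and all $S\subseteq\{1,\dots,K\}$,
$$\Big\|\sum_{k\in S}g_k\Big\|^2\le\kappa\,\Big\|\sum_{k=1}^Kg_k\Big\|^2.$$

In model (1), least squares on $\xi=x_1-x_2$ has risk $D/(\lfloor t\rfloor-D-1)$. It thus satisfies (i) with $M=2D$ and $t_{\min}=2D+4$. Linear maps satisfy (ii), since both $\kappa|a|^2$ and $(\kappa-1)|b|^2$ are at most $\kappa(|a|^2+(\kappa-1)|a-b|^2)$.

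**Theorem 1 (Mixed Risk of SPARE).** *Under Assumption 1, for $d\ge m$ and $t\ge eP\,t_{\min}$,*
$$R(t)\le31\,P\,\frac Mt.$$
*For $d>m$, rotation alone needs only part (i). It gives $R(t)\le\Lambda^{m/(d-m)}M/t$ for $t\ge\Lambda^{m/(d-m)}t_{\min}$.*

The proofs are in Appendix A.

## 5 Optimality

### 5.1 Lower Bound for All Release Policies

We now let the head see every embedding separately. It may also depend on the versions, on all training data and on $W$. Some regularity is still needed, because one real coordinate can store the digits of arbitrarily many quantized checkpoints. We consider three types of system.

- **(a)** The encoders are arbitrary square-integrable maps and the heads are affine.
- **(b)** The encoders are linear and the heads are arbitrary.
- **(c)** Encoders and heads are continuously differentiable. The prediction error $\Delta$ of each mixture satisfies $\mathbb E\|\nabla_{(\xi,\nu)}\Delta\|_F^2\le q\,\mathbb E|\Delta|^2$.

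By the Hermite expansion, the inequality in (c) holds when the prediction is a polynomial of degree at most $q$, where $q\ge1$. For types (a) and (b), set $q=1$.

**Theorem 2 (Price of Version Skew).** *For all $d\ge m\ge1$, $\Lambda>1$ and $\kappa\ge2$, there is $D_0$ with the following property. Take model (1) with $D\ge D_0$, and let the expectation in (3) include $W$ with i.i.d. standard normal entries. Then every system of type (a), (b) or (c) satisfies*
$$\limsup_{t\to\infty}\frac{t\,R(t)}{D}\ \ge\ \frac{c\,P}{q\,\log^2(2P)}.$$
*One can take $D_0$ polynomial in $d$, $\log(2P)$, $\log\Lambda$ and $1/\log\Lambda$.*

The proof is in Appendix B. The bound also holds for the worst $W$, and for every $K\ge2$ by adding receivers that observe nothing. The version vectors in the proof are fixed without looking at the data.

For types (a) and (b), each term of (4) gives a design rule in this model.

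**Relative age.** Without spare width and for $\Lambda\le2$, the price stays bounded exactly when $\Lambda-1=O(\kappa^{-1/2})$.

**Spare width.** Suppose the target price is $\rho\ge2$ and the price of drifting exceeds $c_1\rho\log^2\rho$. Then
$$d-m\ \ge\ \frac{m\log\Lambda}{\log(c_1\rho\log^2\rho)}$$
is necessary, while $d-m\ge m\log\Lambda/\log\rho$ is sufficient. Replay and encoder alignment are particular ways of choosing heads and releases, so they cannot substitute for this width.

### 5.2 The Exact Constant

**Theorem 3 (Exact Optimality of Rotation).** *Let $m=1$, $d\ge2$ and $1\le\rho<\Lambda^{1/(d-1)}$. There is an integer $G$ such that the following holds in the setting of Theorem 2 when $D$, then $T$, then $\kappa$ are taken sufficiently large. For every system of type (a) or (b), with probability at least $0.9$, some $t\in[T,\Lambda^GT]$ and some $\tau\in[t,\Lambda t]^2$ have realized risk greater than $\rho D/t$.*

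Rotation uses a bounded number of checkpoints in this time range. At each such checkpoint $s$, least squares has realized risk $(1+o(1))D/s$ in probability, as $T$ and $D$ grow in the same way. By Lemma 1, rotation attains the factor $(1+o(1))\Lambda^{1/(d-1)}$ for all these mixtures simultaneously.

### 5.3 Learning without Spare Width

At $d=m$, Theorem 1 deteriorates as $\kappa$ grows. For bounded encoders a rate uniform in $\kappa$ still exists, but it is very slow. Define $\mathcal L(t)=1$ on $[1,e]$ and $\mathcal L(t)=\log t\cdot\mathcal L(\log t)$ for $t>e$. Thus $\mathcal L(t)$ is the product of all iterated logarithms of $t$ that exceed one.

**Theorem 4 (Iterated-Logarithm Rate).** *Let $d=m=1$ and $\Lambda>1$.*

*(i) If Assumption 1(i) holds and $\|\hat f_k^t\|\le B_0$ always, then a policy whose head is the mean achieves*
$$R(t)\le\big(16B_0^2+o(1)\big)\frac{\log^2\Lambda}{\mathcal L(t)^2}.$$
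*The $o(1)$ term depends only on $M,t_{\min},B_0$ and $\Lambda$.*

*(ii) There is a family of two-receiver Gaussian problems satisfying these hypotheses with $M=24$, $t_{\min}=1$ and $B_0^2=12$, on which every system of type (a) or (b) has*
$$\limsup_{t\to\infty}\ \mathcal L(t)^2\sup_{\text{family}}R(t)\ \ge\ \frac{\log^2\Lambda}{144}.$$

On the same family, rotation with $d=2$ gives $R(t)\le24\Lambda/t$ for $t\ge\Lambda$. The proof of Theorem 4 is in Appendix C.

## 6 Conclusion

A model that keeps learning under version skew can let its coordinates drift, or it can freeze them and rotate through spare ones. For affine heads or linear encoders, the better of these two rules is optimal in the worst case up to a squared logarithm.

Our lower bounds concern squared loss, stale parameters and worst-case version vectors. They do not exclude a regularizing benefit of replay at small sample sizes. Open questions include the remaining logarithmic factor and the corresponding trade-off for irregular codes with a bit budget.

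## Appendix A: Risk Analysis of SPARE

**Proof of Lemma 1.** Since $\Lambda=\beta^{d-m}$, every $s\in[t,\Lambda t]$ has $J(t)\le J(s)\le J(t)+d-m$. Version $s$ therefore carries items $J(t)-m+1,\dots,J(t)$. These indices cover all residues modulo $m$, and $\beta^{J(t)-m+1}>t\beta^{-m}$. ∎

**Proof of Theorem 1.** The bound for rotation follows by applying Assumption 1(i) to each item in Lemma 1.

For averaging, (5) gives
$$\frac1K\sum_kF_k^{\tau_k}-f^*=\int_{t/e}^t(\hat f^s-f^*)\frac{ds}s+\int_t^{\Lambda t}\frac1K\sum_{k:\,\tau_k\ge s}\big(\hat f_k^s-\hat f_k^{s/e}\big)\frac{ds}s.$$
Take the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. The first integral contributes at most $\sqrt{eM/t}$. By both parts of Assumption 1, the normalized sum in the second integral has norm at most $\sqrt\kappa\,(1+\sqrt e)\sqrt{M/s}$. Hence
$$\sqrt{R(t)}\le\sqrt{M/t}\,\Big(\sqrt e+2(1+\sqrt e)\sqrt\kappa\,(1-\Lambda^{-1/2})\Big).$$
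Cauchy–Schwarz and $e+4(1+\sqrt e)^2<31$ finish the proof. ∎

## Appendix B: Lower Bounds in the Interference Model

We first reduce each encoder to a subspace. We then show that the span of all past encoders misses a component of $W$ of known size. Learning forces new releases to keep leaving this span, while compatibility limits how many new directions they can carry. A dimension count turns this into Theorem 3, and a determinant potential turns it into Theorem 2.

### B.1 Notation and Reduction to Subspaces

Let $\mathcal F_t$ be generated by the first $\lfloor t\rfloor$ examples, the policy's private randomness, and one independent unlabeled test input.

**Lemma 2 (Reduction).** *For a system of type (a), (b) or (c), there are $\mathcal F_t$-measurable subspaces $U_1^t,U_2^t\subseteq\mathbb R^D$ of dimension at most $d$ with the following property. For each $\tau\in[t,\Lambda t]^2$, there are random matrices $A,B$, with columns in $U_1^{\tau_1}$ and $U_2^{\tau_2}$ respectively, such that*
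$$\mathbb E\,\mathrm{Err}(A,B)\le qmR(t).$$
*For types (a) and (b), $\mathrm{Err}(A,B)$ is at most $m$ times the realized risk.*

*Proof.* For type (a), condition on $W$ and the training, and project the prediction error in $L^2$ onto the linear functions of $(\xi,\nu)$. This does not increase its norm. The Gaussian input splits linearly into $x_k$ and an independent remainder, so $F_k^t(x_k)$ projects to $J_k^\top x_k$ for some $J_k\in\mathbb R^{D\times d}$. Take $U_k^t$ to be the column space of $J_k$ and apply (2).

For type (b), the best head is a conditional expectation between jointly Gaussian vectors. It is linear, so the previous case applies.

For type (c), let $U_k^t$ be the span of the gradients of the $d$ coordinates of $F_k^t$ at the test input. Let $A$ and $-B$ be the gradients of the prediction in $x_1$ and $x_2$. The chain rule places their columns in the required subspaces and gives $\|\nabla_{(\xi,\nu)}\Delta\|_F^2=\mathrm{Err}(A,B)$. ∎

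**Test schedule.** Given positive integers $n,G$ and a starting time $T$, put
$$b=\frac{\log\Lambda}{n},\qquad t_i=Te^{bi},\qquad\delta_i=\frac D{t_i}\qquad(0\le i\le nG).$$
Let $k_g=1$ for even $g$ and $k_g=2$ for odd $g$, and write $U^{(g)}=U_{k_g}^{t_{ng}}$.

For $ng\le i<n(g+1)$, *test $i$* runs receiver $k_g$ at version $t_i$ and receiver $k_{g+1}$ at version $t_{n(g+1)}$. Both versions lie in $[t_i,\Lambda t_i]$. Of the two matrices given by Lemma 2, write $O_i$ for that of the older receiver and $N_i$ for that of the newer one.

Let $V_i$ be the span of $U_1^{t_j}$, $U_2^{t_j}$ and the columns of $\mathbb E[W\mid\mathcal F_{t_j}]$, over all $j\le i$. These spaces increase with $i$. Let $Q_i$ be the orthogonal projection onto $V_i^\perp$. Then
$$\mathrm{col}(O_i)\subseteq V_i,\qquad\mathrm{col}(N_i)\subseteq U^{(g+1)},\qquad\mathrm{col}(O_{ng})\subseteq U^{(g)}.\tag{6}$$

### B.2 An Auxiliary Lemma

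**Lemma 3 (Unlearned Component).** *Let $0<\zeta\le1/2$ and $D\ge c_1d(nG+1)/\zeta^2$. For all sufficiently large $T$, uniformly in the policy and in $\kappa$, the following event $\mathcal E$ has probability at least $0.9$:*

- *all $m$ singular values of $W$ lie in $[1,2\sqrt D]$;*
- *for every $i$, all $m$ singular values of $Q_iW/\sqrt{\delta_i}$ lie in $[1-\zeta,1+\zeta]$.*

*Proof.* Given $\mathcal F_t$, the columns of $W$ are independent Gaussians with covariance $\Sigma_t=(I+\sum_{j\le t}\xi_j\xi_j^\top)^{-1}$. The projection $Q_i$ is $\mathcal F_{t_i}$-measurable and annihilates their means. Hence $Q_iW=Q_i\Sigma_{t_i}^{1/2}Z_i$, where $Z_i$ is a standard Gaussian $D\times m$ matrix independent of $\mathcal F_{t_i}$.

For $p\ge m$, the singular values of a standard Gaussian $p\times m$ matrix lie within $\sqrt m+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [14]. Apply this to $W$, to each $Z_i$, and conditionally to each $Q_iZ_i$. In the last case $p=D-\dim V_i$ and $\dim V_i\le3d(nG+1)$.

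For large $c_1$, a union bound puts all these singular values within a factor $1\pm\zeta/2$ of $\sqrt D$ with probability at least $0.95$. Finally, $\sqrt t\,\Sigma_t^{1/2}\to I$ almost surely by the law of large numbers. ∎

### B.3 Proof of Theorem 3

Choose positive integers $\ell,n$ with
$$\frac{\log\rho}{\log\Lambda}<\frac\ell n<\frac1{d-1}.$$
Choose $\zeta$ with $(1-\zeta)^2\Lambda^{\ell/n}>\rho$, and $G$ with $nG/\ell>G(d-1)+2$. Fix $D$ and $T$ as in Lemma 3. We claim that, for large $\kappa$, no configuration of vectors and subspaces satisfies (6), the conditions of $\mathcal E$, and $\mathrm{Err}\le\rho\delta_i$ in every test.

Suppose such configurations exist along a sequence $\kappa\to\infty$. All their vectors are bounded, and Grassmannians are compact. Pass to a subsequence along which all dimensions are constant and all vectors and subspaces converge. The inclusions and the inequalities of $\mathcal E$ persist in the limit. By (2), the limit has $O_i=N_i=:v_i$ and $|v_i-W|^2\le\rho\delta_i$.

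For $i\ge\ell$,
$$\mathrm{dist}(W,V_{i-\ell})^2\ge(1-\zeta)^2\Lambda^{\ell/n}\delta_i>\rho\delta_i,$$
so $v_i\in V_i\setminus V_{i-\ell}$. The vectors $v_\ell,v_{2\ell},\dots$ are therefore linearly independent. There are at least $nG/\ell-1>G(d-1)+1$ of them, and all lie in $U^{(1)}+\dots+U^{(G)}$.

On the other hand, for $1\le g<G$, the nonzero vector $v_{ng}$ lies in $U^{(g)}\cap U^{(g+1)}$. The sum thus has dimension at most $d+(G-1)(d-1)=G(d-1)+1$. This contradiction proves the claim, and Lemmas 2 and 3 give the theorem. ∎

### B.4 Proof of Theorem 2

Suppose first that $P<2e^2$. Use Lemma 3 with $n=G=1$ and $\zeta=1/2$, and run both receivers at version $T$. On $\mathcal E$ we have $\mathrm{Err}\ge\|Q_0W\|_F^2\ge m\delta_0/4$. So the limit superior is at least $1/(8q)$, which suffices.

**Parameters.** Now let $P\ge2e^2$. Set
$$L=\log P,\quad\varepsilon=\frac1{250L},\quad\rho=\varepsilon^2P,\quad n=\lceil\log\Lambda\rceil,\quad\zeta=\varepsilon b,\quad G=\Big\lfloor\frac{dL^2}{m\log\Lambda}\Big\rfloor+1.$$
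Lemma 3 then determines $D_0$. We have $b\le\min\{1,\log\Lambda\}$ and $1-\Lambda^{-1/2}\le2b$. The two terms of (4) therefore give
$$(\kappa-1)b^2\ge P/16,\qquad(d-m)L\le m\log\Lambda.\tag{7}$$

Suppose for contradiction that $\limsup_t tR(t)/D<\rho/q$. Choose $T$ so large that Lemma 3 applies, $32\rho\delta_0\le\varepsilon^2b^2$, and every test has $\mathbb E\,\mathrm{Err}\le\rho m\delta_i$.

Write $\mathbb E'$ for expectation conditional on $\mathcal E$. Conditioning at most doubles the expectation of a nonnegative variable, so (2) gives
$$\mathbb E'\|N_i-O_i\|_F^2\le\frac{2\rho m\delta_i}{\kappa-1},\qquad\mathbb E'\|N_i-W\|_F^2,\ \mathbb E'\|O_i-W\|_F^2\le4\rho m\delta_i.\tag{8}$$
We work on $\mathcal E$ from now on.

**Normalized errors.** Let $\Pi=I-WW^+$ be the projection onto $\mathrm{col}(W)^\perp$. Put
$$X_i=\Pi N_i/\sqrt{\delta_i},\qquad X_i'=\Pi O_i/\sqrt{\delta_i}.$$
Define a positive semidefinite $m\times m$ matrix $\Theta_i$ by
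$$u^\top\Theta_iu=4\Big(\zeta^2|u|^2+\frac{|(N_i-O_i)u|^2}{\delta_i}+4|(N_i-W)u|^2+4|(O_i-W)u|^2\Big).$$
For $j\in\{i,i+1\}$ we have $Q_jO_i=0$, and hence
$$Q_j\Pi N_i=-Q_jW+Q_j(N_i-O_i)-Q_jWW^+(N_i-W).$$
The same identity holds with $O_i$ in place of $N_i$. In operator norm, $\|W^+\|\le1$ and $\|Q_jW\|\le2\sqrt{\delta_i}$. So for every unit vector $u$, with $\theta=(u^\top\Theta_iu)^{1/2}$,
$$\big||Q_iX_iu|-1\big|\le\theta,\quad\big||Q_iX_i'u|-1\big|\le\theta,\quad\big||Q_{i+1}X_iu|-e^{-b/2}\big|\le\theta,\quad|(X_i-X_i')u|\le\theta.\tag{9}$$
From (7), (8) and $\Pi W=0$ we obtain
$$\mathbb E'\,\mathrm{tr}\,\Theta_i\le4(1+32+1)\varepsilon^2b^2m\le(12\varepsilon b)^2m,\qquad\mathbb E'\|X_i\|_F^2\le4\rho m.\tag{10}$$

**The potential.** Let $H=P/e^2-1$, so that $H\ge P/(2e^2)$ and $\log(1+H)=L-2$. Put $\Gamma_i=I+HQ_i$. For a subspace $E$, let $\Phi_i(E)$ be the log-determinant of the quadratic form $\Gamma_i$ restricted to $E$, in an orthonormal basis.

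A Schur complement of a matrix with spectrum in $[1,1+H]$ has spectrum in the same interval. Thus, for subspaces $F\subseteq E$,
$$0\le\Phi_i(E)-\Phi_i(F)\le(\dim E-\dim F)(L-2).\tag{11}$$

The next lemma shows that working with each older version uses up potential.

**Lemma 4 (Consumption).** *For $ng\le i<n(g+1)$ and $E=\Pi U^{(g+1)}$,*
$$\mathbb E'\big[\Phi_i(E)-\Phi_{i+1}(E)\big]\ge bm(1-150\varepsilon).$$

*Proof.* The difference equals $\sum_r\log\lambda_r$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the generalized eigenvalues of $\Gamma_i$ relative to $\Gamma_{i+1}$ on $E$. All are at least one, since $Q_{i+1}\preceq Q_i$.

Let $\Xi=\Theta_i/b^2+X_i^\top X_i/H$ have eigenvalues $\sigma_1^2\le\dots\le\sigma_m^2$. Suppose $\sigma:=\sigma_r\le1/10$, and take a unit vector $u$ in the span of the first $r$ eigenvectors. Write
$$v=X_iu\in E,\qquad a=|Q_iv|,\qquad a'=|Q_{i+1}v|,\qquad\alpha=|v|^2/H\le\sigma^2.$$
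By (9), $a\ge1-b\sigma$ and $1/2\le a'\le e^{-b/2}+b\sigma$. So $X_i$ is injective on this span, and
$$\log\frac{a^2}{a'^2}\ge b+2\log(1-b\sigma)-2\log(1+\sqrt e\,b\sigma)\ge b(1-6\sigma).$$
It follows that
$$\log\frac{v^\top\Gamma_iv}{v^\top\Gamma_{i+1}v}=\int_{a'^2}^{a^2}\frac{dz}{\alpha+z}\ge\frac{\log(a^2/a'^2)}{1+4\sigma^2}\ge b(1-10\sigma).$$
The min–max principle gives $\log\lambda_r\ge b(1-10\sigma_r)$. For indices with $\sigma_r>1/10$ the right side is negative, so we may sum over all $r\le m$:
$$\Phi_i(E)-\Phi_{i+1}(E)\ge bm\Big(1-10\sqrt{\mathrm{tr}\,\Xi/m}\Big).$$
By (10), $\mathbb E'\,\mathrm{tr}\,\Xi/m\le(144+8e^2)\varepsilon^2\le(15\varepsilon)^2$. Jensen's inequality completes the proof. ∎

A new release can replenish the potential essentially only through its spare coordinates.

**Lemma 5 (Handover).** *For $i=ng$ with $g<G$,*
$$\mathbb E'\big[\Phi_i(\Pi U^{(g+1)})-\Phi_i(\Pi U^{(g)})\big]\le(d-m)(L-2)+100\,\varepsilon bm.$$

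*Proof.* Write $\vartheta=\mathrm{tr}\,\Theta_i$. The eigenvectors of $\Theta_i$ with eigenvalue at most $1/4$ span a space of dimension $r\ge m-4\vartheta$. Let $Y,Y'$ be the restrictions of $X_i,X_i'$ to this space. Put $Z=\Gamma_i^{1/2}Y/\sqrt{1+H}$, and define $Z'$ likewise.

Since $Q_i\preceq\Gamma_i/(1+H)\preceq I$, (9) shows that all singular values of these four matrices are at least $1/2$. It also gives $\|Y-Y'\|_F^2\le\vartheta$ and $\|Z-Z'\|_F^2\le\vartheta$. By concavity of the log-determinant, with $\Omega=Z-Z'$,
$$\log\frac{\det Z^\top Z}{\det Z'^\top Z'}\le\mathrm{tr}\big[(Z'^\top Z')^{-1}(2Z'^\top\Omega+\Omega^\top\Omega)\big]\le4\sqrt{m\vartheta}+4\vartheta.$$
The same bound holds for $\log(\det Y'^\top Y'/\det Y^\top Y)$. Now
$$\Phi_i(\mathrm{col}\,Y)=r(L-2)+\log\det Z^\top Z-\log\det Y^\top Y,$$
and similarly for $Y'$. Therefore
$$\Phi_i(\mathrm{col}\,Y)\le\Phi_i(\mathrm{col}\,Y')+8\sqrt{m\vartheta}+8\vartheta.$$

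By (6), $\mathrm{col}\,Y\subseteq\Pi U^{(g+1)}$ and $\mathrm{col}\,Y'\subseteq\Pi U^{(g)}$. Applying (11) to both inclusions gives
$$\Phi_i(\Pi U^{(g+1)})-\Phi_i(\Pi U^{(g)})\le(d-m)(L-2)+4L\vartheta+8\sqrt{m\vartheta}.$$
By (10) and $L\varepsilon=1/250$, the last two terms have conditional expectation at most $3\varepsilon bm+96\varepsilon bm$. ∎

**Combining the lemmas.** Let $\psi_g=\mathbb E'\,\Phi_{ng}(\Pi U^{(g)})$, which lies in $[0,dL]$. Apply Lemma 5 once and Lemma 4 $n$ times. Using $b\le nb=\log\Lambda$ and then (7),
$$\psi_{g+1}-\psi_g\le(d-m)(L-2)-m\log\Lambda\,(1-250\varepsilon)\le-\frac{m\log\Lambda}{L}.$$
Summing over $g<G$ gives $\psi_G<0$, a contradiction. Hence
$$\limsup_{t\to\infty}\frac{tR(t)}D\ge\frac{P}{q\,(250\log P)^2}.\qquad∎$$

## Appendix C: The Iterated-Logarithm Rate

Define $\mathrm{slog}(t)=\int_1^t\frac{ds}{s\mathcal L(s)}$. The recursion for $\mathcal L$ gives
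$$\mathrm{slog}(e^t)=\mathrm{slog}(t)+1.\tag{12}$$
The function $\mathcal L$ is nondecreasing. Induction along the recursion gives $\mathcal L(t)\le t$, and hence $\mathcal L(t)\le\log^2t$ for $t\ge e$.

### C.1 Upper Bound

For large $t$, define $t_-$ by $\mathrm{slog}(t_-)=\mathrm{slog}(t)-1/2$, and release the average
$$F_k^t=2\int_{t_-}^t\hat f_k^s\,\frac{ds}{s\mathcal L(s)}.$$
For $\tau\in[t,\Lambda t]$, the weights defining $F_k^\tau$ and $F_k^t$ differ in $L^1$ by at most
$$4\big(\mathrm{slog}(\tau)-\mathrm{slog}(t)\big)\le\frac{4\log\Lambda}{\mathcal L(t)}.$$
The triangle inequality gives
$$\sqrt{R(t)}\le\sqrt{M/t_-}+\frac{4B_0\log\Lambda}{\mathcal L(t)}.$$
For large $t$,
$$\mathrm{slog}(\log^6t)-\mathrm{slog}(\log t)\le\frac{\log6}{\log\log\log t}<\frac12.$$
With (12), this yields $t_-\ge\log^6t\ge\mathcal L(t)^3$. So $\sqrt{M/t_-}=o(1/\mathcal L(t))$, which proves part (i). ∎

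### C.2 Lower Bound

**The family.** Let $z_1,z_2,\xi,\nu$ be independent standard normal scalars. For $w\in\{\pm1\}$ and $\eta\in(0,1]$, set
$$x_1=(z_1,\ \nu+\eta\xi),\qquad x_2=(z_2,\ -\nu),\qquad y=z_1+z_2+w\eta\xi+\mathcal N(0,1).$$
The policy may know $\eta$.

The base learner takes $\hat w$ to be the sign of the sample sum of $\xi(y-z_1-z_2)$. It outputs $\hat f_k^t=2\langle(1,\hat w),x_k\rangle$, whose squared norm is at most $12$. By Chebyshev's inequality, $\Pr(\hat w\ne w)\le3/(\lfloor t\rfloor\eta^2)$. Its risk is thus $4\eta^2\Pr(\hat w\neq w)\le24/t$.

**Compatible encoders turn slowly.** As in Lemma 2, each encoder reduces to a line $U_k^t\subseteq\mathbb R^2$, chosen arbitrarily if its linear part vanishes. A mixture with realized risk $r$ yields vectors $a\in U_1^{\tau_1}$ and $a'\in U_2^{\tau_2}$ with
$$(a_1-1)^2+(a_1'-1)^2+\eta^2(a_2-w)^2+(a_2-a_2')^2\le r.$$
Let $\mathsf d$ denote the sine of the angle between two lines, which is a metric. Let $E_w$ be the line through $(1,w)$.

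We have $|a-a'|^2\le2r$ and $|a-(1,w)|^2\le r/\eta^2$. If $r\le1/4$, then also $|a|\ge1/2$. Since $\mathsf d\le1$, it follows for every $r$ that
$$\mathsf d(U_1^{\tau_1},U_2^{\tau_2})\le3\sqrt r,\qquad\mathsf d(U_1^{\tau_1},E_w)\le\sqrt r/\eta.\tag{13}$$

**They must turn far.** Take $\eta$ small, and put $t_0=1/(4\eta^2)$ and $t_j=\Lambda^jt_0$. The two signs of $w$ have Kullback–Leibler divergence $2\eta^2$ per example. By Pinsker's inequality, the laws of the first $\lfloor t_0\rfloor$ examples are within $1/2$ in total variation. Since $\mathsf d(E_1,E_{-1})=1$, one of the signs has $\mathbb E\,\mathsf d(U_1^{t_0},E_w)\ge1/4$. Fix that sign.

Let $J$ be the first even index with $t_J\ge e^{t_0}$. Apply (13) along the chain $U_1^{t_0},U_2^{t_1},U_1^{t_2},\dots,U_1^{t_J},E_w$ to get
$$\frac14\le3\sum_{j<J}\sqrt{R(t_j)}+\frac{\sqrt{R(t_J)}}\eta.\tag{14}$$

Suppose that $\sqrt{R(t)}\le\gamma\log\Lambda/\mathcal L(t)$ throughout the family for all large $t$, and let $\eta\to0$. Since $\mathcal L(t_J)\ge t_0$, the last term of (14) tends to zero. Monotonicity of $\mathcal L$ and (12) give
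$$\sum_{j<J}\frac{\log\Lambda}{\mathcal L(t_j)}\le\mathrm{slog}(\Lambda e^{t_0})-\mathrm{slog}(t_0/\Lambda)=1+o(1).$$
Hence (14) forces $\gamma\ge1/12$, which proves part (ii). ∎
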